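# Loss Functions, Axioms, and Four Reviewers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reviewers who agree on the strengths and weaknesses of a paper may still disagree on its overall merit. Noothigattu, Shah and Procaccia proposed to reconcile them by fitting one monotonic mapping from criteria scores to recommendations under an $L(p,q)$ loss. They showed that this method satisfies consensus, efficiency and strategyproofness exactly when $p=q=1$. We give a short, elementary proof of their theorem. The hardest step of the original proof, an asymptotic analysis of the Fermat point of a triangle, is replaced by a single example in which four reviewers give two papers the recommendations $(1,2)$, $(2,3)$, $(3,4)$ and $(4,1)$. The example also absorbs the case $p=\infty$, which previously needed its own argument.

## 1. Introduction

A program committee must turn judgments about novelty, rigor and clarity into overall recommendations, and its members weigh these criteria differently. Noothigattu et al. (2021) address this problem by learning a common mapping through empirical risk minimization. Since there is no ground truth against which to test a loss function, they choose one axiomatically: among the $L(p,q)$ losses, only $L(1,1)$ yields a method that satisfies *consensus*, *efficiency* and *strategyproofness*. Barceló et al. (2022) take this theorem as their starting point, and study a stronger efficiency axiom and a less restrictive model.

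Most of the proof of the theorem is spent on showing that efficiency fails when $q=1$ and $1<p<\infty$. It considers three reviewers with recommendations $(z,0)$, $(0,1)$ and $(0,0)$, and lets $z\to\infty$. It then minimizes the limiting objective by calculus, and returns to finite $z$ through uniform convergence and a level-set argument. This takes nine auxiliary claims, and we know of no shorter proof in the literature. It is natural to ask:

> Is there one set of reviews that violates efficiency for every $p>1$, and whose aggregate can be found by hand?

Our main contribution is such a set of reviews. It is suggested by a classical observation, due to Fagnano, that the sum of distances to the vertices of a convex quadrilateral is minimized where the diagonals cross (see Plastria, 2006). In this sense four reviewers are easier than three. With the right four, the whole 'only if' direction follows from the power mean inequality for two numbers. It needs no limits, no derivatives and no analysis of ties.

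The other ingredients are known. Noothigattu et al. (2021) prove the 'if' direction through medians and rule out $q>1$ with a two-reviewer example, and we retain both ideas. To handle ties among medians we add a phantom voter, as in Moulin (1980). The proof below is self-contained.

## 2. The Framework

We recall the model of Noothigattu et al. (2021) in the setting where their axioms are defined: everyone reviews every paper, and reviewers agree on the criteria scores.

There are $n$ reviewers, $m$ papers and $d$ criteria. Paper $a$ has criteria scores $\mathbf x_a\in\mathbb X$, and recommendations lie in $\mathbb Y$. Here $\mathbb Y$ is a non-singleton real interval, possibly $\mathbb R$, and $\mathbb X$ is a product of $d$ such intervals, ordered coordinatewise. Let $\mathcal F$ be the set of monotonic (nondecreasing) functions from $\mathbb X$ to $\mathbb Y$. Reviewer $i$ holds a function $g_i^\star\in\mathcal F$ and gives paper $a$ the recommendation $y_{ia}=g_i^\star(\mathbf x_a)$. We write $\mathbf y_i=(y_{i1},\dots,y_{im})$ and, for any function $f$, abbreviate $f(\mathbf x_a)$ to $f_a$.

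Like the original proof, the main text uses two papers with incomparable criteria scores, and so takes $d\ge2$. Appendix A adds the case $d=1$.

### 2.1 Loss Functions

For $p,q\in[1,\infty]$, the *$L(p,q)$ loss* of $f$ is the $L_q$ norm of the vector whose $i$th entry is
$$\|\mathbf y_i-(f_1,\dots,f_m)\|_p .$$
*$L(p,q)$ aggregation* returns a function $\widehat f\in\mathcal F$ of least loss, breaking ties in favor of the least $\sum_a|f_a|^k$. The default is $k=2$, and we allow any $k\in(1,\infty)$.

For $p=q=1$ such an $\widehat f$ exists by compactness, because clipping values to the range of the reported recommendations lowers the loss. In the examples of Section 3.2 we compute it explicitly.

### 2.2 Axiomatic Properties

Each axiom must hold for all $n$ and $m$ and for all reviews of the form above.

**Axiom 1 (Consensus).** If $y_{ia}=r$ for every reviewer $i$, then $\widehat f_a=r$.

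Say that paper $a$ *dominates* paper $b$ if some permutation $\sigma$ of the reviewers gives $y_{ia}\ge y_{\sigma(i)b}$ for all $i$.

**Axiom 2 (Efficiency).** If $a$ dominates $b$, then $\widehat f_a\ge\widehat f_b$.

**Axiom 3 (Strategyproofness).** Suppose that reviewer $i$ reports an arbitrary $\mathbf y_i'\in\mathbb Y^m$ in place of $\mathbf y_i$, and the output changes from $\widehat f$ to $\widehat g$. Then
$$\|(\widehat f_1,\dots,\widehat f_m)-\mathbf y_i\|_\ell\le\|(\widehat g_1,\dots,\widehat g_m)-\mathbf y_i\|_\ell .$$

The default is $\ell=2$, and we allow any $\ell\in[1,\infty]$.

## 3. Main Result

**Theorem 1** (Noothigattu et al., 2021)**.** *Let $p,q\in[1,\infty]$. Consensus, efficiency and strategyproofness all hold for $L(p,q)$ aggregation if and only if $p=q=1$.*

We begin with the 'if' direction. Throughout, 'between' includes the endpoints.

### 3.1 The Axioms Hold When $p=q=1$

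**Lemma 2.** *$L(1,1)$ aggregation satisfies all three axioms.*

**Proof.** For $t_1,\dots,t_n\in\mathbb Y$, the function $t\mapsto\sum_i|t_i-t|$ is constant on the interval of medians and strictly increases away from that interval. Let $\mu(t_1,\dots,t_n)\in\mathbb Y$ be the median closest to $0$. Equivalently, $\mu$ is the middle entry of the sorted list $t_1,\dots,t_n$, with an extra $0$ inserted if $n$ is even. Thus $\mu$ is symmetric and nondecreasing, and $\mu(r,\dots,r)=r$.

Given any reports, truthful or not, call $\mu$ of the reports on paper $a$ the *target* of $a$. Moving $f_a$ toward the target either strictly lowers the loss on paper $a$, or preserves it and strictly lowers $|f_a|$. Consequently:

> $(\ast)$ If $f$ is the output, $h\in\mathcal F$, and each $h_a$ lies between $f_a$ and the target of $a$, then $h_a=f_a$ for all $a$.

For truthful reports, the function $h=\mu(g_1^\star,\dots,g_n^\star)$ is in $\mathcal F$ and meets every target. So $(\ast)$ gives
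$$\widehat f_a=\mu(y_{1a},\dots,y_{na})\qquad\text{for all }a. \tag{1}$$

*Consensus and efficiency.* Both follow at once from (1) and the listed properties of $\mu$.

*Strategyproofness.* By symmetry, let reviewer 1 be the one who misreports, and let $\widehat g$ be the resulting output. Put $\pi_a(t)=\mu(t,y_{2a},\dots,y_{na})$. The middle entry of a list of odd length, as a function of one entry $t$, is $t$ clipped to the interval between the two middle remaining entries (or $t$ itself if none remain). Hence
$$\pi_a(t)\text{ lies between }t\text{ and }\pi_a(s)\qquad\text{for all }s,t\in\mathbb Y. \tag{2}$$
Let $h=\mu(\widehat g,g_2^\star,\dots,g_n^\star)\in\mathcal F$. By (2), $h_a=\pi_a(\widehat g_a)$ lies between $\widehat g_a$ and the new target $\pi_a(y'_{1a})$, so $(\ast)$ gives $\pi_a(\widehat g_a)=\widehat g_a$. By (2) again, $\widehat f_a=\pi_a(y_{1a})$ lies between $y_{1a}$ and $\pi_a(\widehat g_a)=\widehat g_a$. Thus $|\widehat f_a-y_{1a}|\le|\widehat g_a-y_{1a}|$ for every $a$, which proves the axiom for every $\ell$. ∎

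This argument also covers two situations that the arXiv version of the original proof passes over. First, when recommendations are negative, the tie-breaking rule need not select the left median. Second, a misreport need not come from a monotonic function, and then the output need not meet the targets.

### 3.2 An Axiom Fails When $(p,q)\ne(1,1)$

There are two cases: $q=1<p$ (Lemma 3) and $q>1$ (Lemma 4). Both rest on the power mean inequality. For $r\in(1,\infty]$ and $c_r=2^{1/r-1}$, with $c_\infty=1/2$,
$$\|(s,t)\|_r\ge c_r\,(|s|+|t|),\qquad\text{with equality if and only if }|s|=|t|. \tag{3}$$
For finite $r$ this is the strict convexity of $u\mapsto u^r$ on $[0,\infty)$. For $r=\infty$ it compares a maximum with an average.

In both examples the recommendations lie in $[1,4]$, and the loss has a unique unconstrained minimizer, whose entries also lie in $[1,4]$. Tie-breaking therefore plays no role, and an increasing affine change of scale carries the examples into any $\mathbb Y$.

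#### 3.2.1 Failure of efficiency

**Lemma 3.** *For every $p\in(1,\infty]$, $L(p,1)$ aggregation is not efficient.*

**Proof.** Take two papers with incomparable criteria scores. Then every pair of values $(f_1,f_2)$ is realized by a monotonic function: if, say, $f_1\ge f_2$, use the value $f_1$ on $\{\mathbf x:\mathbf x\ge\mathbf x_1\}$ and $f_2$ elsewhere. Let four reviewers give the recommendations
$$\mathbf y_1=(1,2),\qquad\mathbf y_2=(2,3),\qquad\mathbf y_3=(3,4),\qquad\mathbf y_4=(4,1).$$
Each paper receives $1,2,3,4$ in some order, so paper 1 dominates paper 2.

We have $\sum_{j=1}^4|j-t|\ge4$, with equality exactly for the medians $t\in[2,3]$. Together with (3), this bounds the loss:
$$\sum_{i=1}^4\|\mathbf y_i-(f_1,f_2)\|_p\ \ge\ c_p\sum_{j=1}^4\big(|j-f_1|+|j-f_2|\big)\ \ge\ 8c_p .$$
At $(f_1,f_2)=(2,3)$ the four residuals are $(-1,-1)$, $(0,0)$, $(1,1)$ and $(2,-2)$, so both inequalities are tight. They are therefore tight at every minimizer. Tightness of the second gives $f_1,f_2\in[2,3]$, and tightness of the first, for reviewer 1, then gives $f_1-1=f_2-2$. Hence $\widehat f_1=2<3=\widehat f_2$, contrary to efficiency. ∎

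#### 3.2.2 Failure of strategyproofness

**Lemma 4.** *For every $p\in[1,\infty]$ and $q\in(1,\infty]$, $L(p,q)$ aggregation is not strategyproof.*

**Proof.** Take one paper and two reviewers, who report $s$ and $t$. By (3), the loss is
$$\|(s-f_1,\,t-f_1)\|_q\ \ge\ c_q\big(|s-f_1|+|t-f_1|\big)\ \ge\ c_q|s-t|,$$
with equality throughout exactly when $f_1=(s+t)/2$. If the true recommendations are $2$ and $1$, the output is $3/2$. By reporting $3$, the first reviewer moves the output to her true recommendation of $2$. ∎

Lemmas 2, 3 and 4 prove Theorem 1.

## 4. Discussion

Our 'only if' argument never uses consensus, which the original proof needs for $L(\infty,1)$. So for $d\ge2$, efficiency and strategyproofness already single out $p=q=1$. Moreover, no tie-breaking rule can rescue any other choice of hyperparameters.

Noothigattu et al. (2021) remark that their three-reviewer example violates a weak form of efficiency, in which one paper's recommendations are lowered starting from symmetric reviews. That remark is not part of the theorem, and we do not reprove it. Our example violates a different weak form: two papers that receive the same multiset of recommendations should be tied. Under every $L(p,1)$ loss with $p>1$, two such papers can finish a full point apart on a scale of 1 to 4.

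## Appendix A. Extension to a Single Criterion

When $d=1$, any two papers are comparable, so neither Lemma 3 nor the original examples for $q=1$ apply. Theorem 1 still holds. Lemmas 2 and 4 do not depend on $d$, so only the case $q=1<p$ remains. Take two papers with $\mathbf x_1<\mathbf x_2$. The realizable pairs are those with $f_1\le f_2$, which include all the pairs exhibited below.

**Strategyproofness fails for $1<p<\infty$.** For $p=2$ this reflects the known manipulability of the geometric median (see El-Mhamdi et al., 2023). Let four reviewers give
$$A=(0,5),\qquad B=(0,4),\qquad C=(4,5),\qquad D=(4,6),$$
rescaled into $\mathbb Y$ if necessary. By the triangle inequality, the loss is at least $\|A-C\|_p+\|B-D\|_p$. Since the $L_p$ norm is strictly convex, equality holds exactly on the intersection of the segments $AC$ and $BD$, which is the point $(2,5)$. If the last reviewer reports $C$ in place of $D$, the same argument gives the output $(4,5)$. Her error vector shrinks from $(2,1)$ to $(0,1)$, a strict gain for every $\ell$.

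**Consensus fails for $p=\infty$.** We adapt the two-reviewer example of Noothigattu et al. (2021). After negating all recommendations and exchanging the two papers if necessary, we may assume that $[\alpha,\alpha+3\delta]\subseteq\mathbb Y$ for some $\alpha,\delta>0$. Let the reviewers give $(\alpha,\alpha+3\delta)$ and $(\alpha+2\delta,\alpha+3\delta)$.

The loss is at least $|\alpha-f_1|+|\alpha+2\delta-f_1|\ge2\delta$, and the pair $(\alpha+\delta,\alpha+2\delta)$ attains this bound. So every minimizer has $f_1\ge\alpha$. By strict convexity,
$$(\alpha+\delta)^k+(\alpha+2\delta)^k<\alpha^k+(\alpha+3\delta)^k .$$
The tie-breaking rule therefore selects no minimizer with $f_2=\alpha+3\delta$, although both reviewers give paper 2 that recommendation. ∎
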